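# Worst-Case Working Sets for Node Ordering on Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the node ordering problem that Subramanya and Bilmes (2011) posed for parallel graph-based semi-supervised learning. The nodes of a symmetrized $k$-nearest neighbor graph are updated $T$ at a time, and the goal is to minimize the largest *working set*, that is, the nodes being updated together with their neighbors. For exact Euclidean graphs in a fixed dimension, every ordering has working sets of size $O(kT)$, and none can do better than $\Omega(k+T)$. We show that for every fixed $d\ge2$, the worst-case optimum has order

$$k+T+\big(k^{2q-2}T^{q}\big)^{1/(2q-1)},\qquad q=\lfloor d/2\rfloor+1,$$

up to a factor $O(\sqrt{\log 2k})$. In the plane we determine it up to constant factors for all $k$ and $T$. For example, when $T=k$ it is $\Theta(k^{4/3}/\log^{1/3}k)$. We also construct planar data sets, for every $k\ge4$, on which each run of the greedy ordering algorithm of Subramanya and Bilmes has a working set of size $\Omega(kT)$ although $O(k+T)$ is attainable.

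**Keywords:** graph-based semi-supervised learning, nearest neighbor graphs, node ordering, shallow cuttings, lower bounds

## 1. Introduction

Many algorithms for graph-based semi-supervised learning (SSL) repeatedly replace the value at a node by a function of the values at its neighbors. Label propagation and measure propagation both have this form, and the graph is usually a symmetrized $k$-nearest neighbor ($k$-NN) graph. On large data sets, their speed depends on whether the values that are needed at the same time fit in the cache.

Subramanya and Bilmes (2011, Section 8) turned this concern into an optimization problem. Given $T$ threads, one partitions the nodes into blocks of size $T$ so that the largest neighborhood of a block is as small as possible. They gave a greedy heuristic, which moves from each node to the unselected node that shares the most neighbors with it. The heuristic brought a nearly linear speedup on a graph with 120 million nodes. They did not analyze the working sets that it produces, or those of an optimal ordering.

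The strongest earlier tools that we know for this problem come from geometric separators. A $k$-NN graph on $m$ points in $\mathbb R^d$ has a separator of $O(k^{1/d}m^{1-1/d})$ nodes (Miller et al., 1997). Separators lead to balanced decompositions (Kiwi et al., 2001) and optimal memory layouts (Bender et al., 2011) for meshes of bounded degree. They say much less when $k$ grows. Even if the separator nodes are shared evenly among the blocks, charging each for its neighbors gives a working set bound of order $T+k^{1+1/d}T^{1-1/d}$. This is no better than $kT$ when $T\le k$, and it reaches $O(T)$ only when $T$ is of order $k^{d+1}$.

On the line, sorting gives working sets of at most $T+2k$ nodes, and one might expect $O(k+T)$ in every fixed dimension. We show that this already fails in the plane. Our results concern exact Euclidean $k$-NN graphs without ties, in fixed dimension, and are as follows.

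1. For $d\ge2$ and each $T$, we construct an ordering in which any $T$ consecutive nodes have a working set of size $O\big(k+T+(k^{2q-2}T^q)^{1/(2q-1)}\big)$, where $q=\lfloor d/2\rfloor+1$ (Section 3). In particular, $O(k+T)$ is attainable when $T\le k^{1/q}$ or $T\ge k^2$.

2. We construct arbitrarily large data sets on which no partition improves this bound by more than a factor $O(\sqrt{\log 2k})$ (Section 4). Thus all of the exponents above are optimal.

3. In the plane we close the remaining gap (Section 5). The logarithm in the lower bound turns out to be part of the answer.

4. For $k\ge4$, we show that the greedy heuristic can lose a factor $\Omega(\min\{k,T\})$ in the plane, whatever its starting node and tie-breaking rule (Section 6.1). Up to a constant, no ordering loses more.

## 2. Graph Construction and Working Sets

Let $V\subset\mathbb R^d$ consist of $m$ points with distinct pairwise distances, where $m>k$ and $m\ge T$. For $v\in V$, let $r_v$ be the distance to its $k$-th nearest neighbor, and let $B_v$ be the closed ball of radius $r_v$ about $v$. This ball contains exactly $k+1$ points of $V$. Distinct nodes $v,w$ are adjacent if $w\in B_v$ or $v\in B_w$. We write $\mathcal N(v)$ for the set of neighbors of $v$. All implied constants depend only on $d$.

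**Definition 1** *The working set of $X\subseteq V$ is $\mathcal N[X]=X\cup\bigcup_{v\in X}\mathcal N(v)$, and the cost of $X$ is $|\mathcal N[X]|$. A schedule is a partition of $V$ into $\lceil m/T\rceil$ blocks of at most $T$ nodes. Its cost is the largest cost of a block. We let $W_d(k,T)$ be the supremum, over all such $V\subset\mathbb R^d$, of the least cost of a schedule.*

An ordering gives a schedule by being cut into consecutive runs of $T$ nodes. Counting only the neighbors of a block, and not the block itself, would change costs by at most $T$.

Throughout the paper,

$$q=\lfloor d/2\rfloor+1,\qquad \Phi=\big(k^{2q-2}T^q\big)^{1/(2q-1)},\qquad \ell=1+\max\{0,\ln(k^2/T)\}.$$

**Theorem 2 (Fixed Dimension)** *For every $d\ge2$ there are $c,C>0$ such that, for all $k,T\ge1$,*

$$c\Big(k+T+\frac{\Phi}{\ell^{(q-1)/(2q-1)}}\Big)\ \le\ W_d(k,T)\ \le\ C\,(k+T+\Phi).$$

**Theorem 3 (The Plane)** *For all $k,T\ge1$,*

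$$W_2(k,T)=\Theta\Big(k+T+k^{3/4}T^{1/2}+\frac{(kT)^{2/3}}{\ell^{1/3}}\Big).$$

In both theorems the upper bound holds for every run of $T$ consecutive nodes in one ordering, which may depend on $T$. The lower bound holds for arbitrarily large $m$ divisible by $T$. Table 1 shows the case $T=k$.

| Dimension | $1$ | $2$ | $3$ | $4,5$ | $6,7$ |
|---|---|---|---|---|---|
| $W_d(k,k)$ | $k$ | $k^{4/3}/\log^{1/3}k$ | $k^{4/3}$ | $k^{7/5}$ | $k^{10/7}$ |

Table 1: The worst-case optimum for $T=k\ge2$. The first two entries are tight up to constants, and the others up to $O(\sqrt{\log k})$. The degree bound and the separator bound both give $k^2$.

## 3. Proposed Approach for Node Ordering

We first partition $V$ into few parts of small cost, without controlling their sizes. We then interleave the parts to obtain an ordering.

### 3.1 Decomposition into Layers

The following packing bound uses the standard cone argument for nearest neighbors (see Miller et al., 1997).

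**Lemma 4** *If $Q$ is a cube of side $a$, then $O(k)$ nodes $w$ satisfy both $r_w\ge a/24$ and $B_w\cap Q\ne\emptyset$. Moreover, $v\in B_w$ implies $r_v\le2r_w$, and every node has degree $O(k)$.*

**Proof** Let $o$ be the center of $Q$ and let $\rho=a\sqrt d$. Cover the ball of radius $2\rho$ about $o$ by $O(1)$ sets of diameter at most $a/24$. Each set holds at most $k+1$ of the nodes in question, since the ball of any one of them contains the others.

Divide the remaining nodes into $O(1)$ classes, so that within a class the unit vectors $(w-o)/\|w-o\|$ differ by at most $1/2$. Let $w^*$ be the member of a class farthest from $o$, at distance $t^*$. Then $r_{w^*}\ge t^*-\rho$. Another member $w$, at distance $t>2\rho$, satisfies

$$\|w-w^*\|\le t/2+(t^*-t)<t^*-\rho.$$

So the class lies in $B_{w^*}$ and has at most $k+1$ members.

If $v\in B_w$, the ball of radius $2r_w$ about $v$ contains $B_w$, and hence $r_v\le2r_w$. Applying the first claim to a cube of side $r_v$ that contains $v$ bounds the number of such $w$ by $O(k)$. ■

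The next lemma replaces the use of separators. At scale $n$ it discards a fraction $O(k/n)$ of the nodes, whereas recursive separation discards a fraction $O((k/n)^{1/d})$.

**Lemma 5 (Decomposition, see Appendix A)** *For $k\le n<m$, all but $O(km/n)$ nodes can be partitioned into $O(m/n)$ sets, each of cost $O(n)$.*

**Lemma 6 (Layers)** *Let $k\le n_0<m$, $n^*\ge n_0$ and $n_j=2^jn_0$. Let $J$ be the least index with $n_J\ge\min\{n^*,m\}$. Then $V$ can be partitioned into layers $V_0,\dots,V_J$ and a remainder of $O(km/n^*)$ nodes, so that $V_j$ consists of $O(m/n_j)$ sets of cost $O(n_j)$. For $j\ge1$, each of these sets has at most $k$ nodes.*

**Proof** Apply Lemma 5 at each scale $n_j$. If $n_J\ge m$, use the single set $V$ at that scale, noting that $n_J<2m$. Put each node in the first layer at which it is covered.

For $j\ge1$, the nodes of $V_j$ were discarded at scale $n_{j-1}$, so $|V_j|=O(km/n_j)$. Cutting the sets of this layer into pieces of at most $k$ nodes therefore leaves $O(m/n_j)$ sets. The remainder is empty if $n_J\ge m$. Otherwise it was discarded at scale $n_J\ge n^*$. ■

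### 3.2 Splitting the Sets of a Layer

We use the shallow cutting theorem of Matoušek (1992) in the following form.

**Theorem 7 (Shallow Cuttings, Matoušek, 1992)** *Fix $b\ge2$. Given $n$ non-vertical hyperplanes in $\mathbb R^b$ and $1\le M\le n$, the points that lie below at most $M$ of the hyperplanes can be covered by $O((n/M)^{\lfloor b/2\rfloor})$ simplices, possibly unbounded, such that the interior of each simplex is crossed by at most $M$ hyperplanes.*

**Lemma 8** *Let $D\ge s\ge1$, and let $X\subseteq V$ have cost $O(kD)$.*

(a) *$X$ can be partitioned into $O((D/s)^q)$ parts of cost $O(ks)$.*

(b) *If $d=2$, then $X$ has a partition into $O(D)$ out-classes and a partition into $O(D)$ in-classes, with the following properties. For an out-class $Y$, only $O(k)$ nodes lie in $\bigcup_{v\in Y}B_v$. For an in-class $Y$, only $O(k)$ nodes $w$ have $B_w\cap Y\neq\emptyset$.*

**Proof** We first record a consequence of Theorem 7. Suppose we have $n$ open lower halfspaces in $\mathbb R^b$ and finitely many points, each in at most $M$ halfspaces and on no boundary. Then the points can be partitioned into $O((1+n/M)^{\lfloor b/2\rfloor})$ classes, each meeting at most $2M$ halfspaces.

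This is trivial if $M>n$. Otherwise, move each point slightly into the interior of a simplex, and group the points by simplex. A halfspace that meets a class either contains its first point or has a boundary that crosses its simplex.

(a) Map $v\in X$ to $(x,y,z)=(v,\|v\|^2,r_v^2)\in\mathbb R^{d+2}$. For $w\in\mathcal N[X]$,

$$
\begin{aligned}
w\in B_v&\iff y\le2\langle w,x\rangle-\|w\|^2+z,\\
v\in B_w&\iff y\le2\langle w,x\rangle-\|w\|^2+r_w^2 .
\end{aligned}
$$

With $y$ as the vertical coordinate, these are $O(kD)$ lower halfspaces. Raise their boundaries slightly, so that no membership changes and no point lies on a boundary. By Lemma 4, each point lies in $O(k)$ halfspaces. Take $M$ to be a sufficiently large constant times $ks$, and note that $\lfloor(d+2)/2\rfloor=q$.

(b) The first condition depends only on $(x,y-z)\in\mathbb R^3$, and the second only on $(x,y)\in\mathbb R^3$. Treat them separately, with $b=3$ and $M=\Theta(k)$. ■

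### 3.3 From Parts to an Ordering

**Lemma 9** *If $V$ is partitioned into $O(1+m/T)$ parts of cost at most $M$, then it has an ordering in which any $T$ consecutive nodes have cost $O(M)$.*

**Proof** Since $m\ge T$, there are at most $m/(2b)$ parts for some $b=\Theta(T)$. If $b<1$, then $T=O(1)$ and any ordering works. Otherwise, call a part small if it has fewer than $b$ nodes. The small parts hold at most $m/2$ nodes in total.

Cut every other part into chunks with between $b$ and $3b$ nodes. There are at least $m/(6b)$ chunks, so we can list the chunks with at most three small parts after each. A run of $T$ nodes meets at most $T/b+2=O(1)$ chunks, and therefore $O(1)$ parts. ■

**Proof of the upper bound in Theorem 2** Let $s=(k+T+\Phi)/k$. Then

$$ks\ge T\qquad\text{and}\qquad k^{1/q}s^{2-1/q}\ge T. \tag{1}$$

We may assume $ks<m$. Apply Lemma 6 with $n_0=ks$ and $n^*=ks\max\{1,(k/s)^{1/q}\}$. Split every set of every layer by Lemma 8(a), and cut the remainder into groups of at most $\lceil s\rceil$ nodes. All resulting parts have cost $O(ks)$. Since $q\ge2$ and $n_J<2n^*$, their number is

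$$O\Big(\sum_{j\le J}\frac m{n_j}\Big(\frac{n_j}{ks}\Big)^q+\frac{km}{sn^*}+1\Big)
=O\Big(\frac m{n^*}\Big(\frac{n^*}{ks}\Big)^q+\frac{km}{sn^*}+1\Big).$$

This is $O(1+m/(k^{1/q}s^{2-1/q}))$ if $s\le k$, and $O(1+m/(ks))$ if $s\ge k$. By Equation 1 it is $O(1+m/T)$ in both cases, and Lemma 9 applies. ■

## 4. Lower Bounds

We embed a hypergraph in a $k$-NN graph. Each vertex becomes a cluster of $\Theta(k)$ points, and each edge becomes one point adjacent to all of its clusters. Some block must receive its share of the edge points. If the hypergraph has no small dense part, this block is adjacent to many clusters.

### 4.1 Embedding a Hypergraph

A *$D$-hypergraph* has $q$ disjoint classes of $D$ vertices. Each edge has one vertex from each class, and edges may be repeated. We call it *$(s,t)$-sparse* if every set of $j\le s$ vertices contains at most $tj$ edges.

**Lemma 10 (Embedding, see Appendix B)** *Let $d\ge2$, $k\ge2q$ and $h=\lfloor k/(2q)\rfloor$. For every $D$-hypergraph with at most $k/2$ edges, there is a configuration in $\mathbb R^d$ consisting of a cluster of $h$ points for each vertex and a point $x_f$ for each edge $f$, with the following property. In the $k$-NN graph of any union of sufficiently distant, slightly perturbed copies, each $x_f$ is adjacent to all points of the clusters of $f$ in its own copy.*

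**Lemma 11** *Let $d\ge2$ and $k\ge2q$. Suppose there is an $(s,t)$-sparse $D$-hypergraph with between $k/8$ and $k/2$ edges, and that $T>8Dst$. Then $W_d(k,T)\ge ks/(4q)$.*

**Proof** Take any large multiple of $T$ copies in Lemma 10. One copy has at most $qDh+k/2\le kD$ points, so edge points make up at least a fraction $1/(8D)$ of the data. In every schedule, some block therefore has at least $T/(8D)>st$ edge points.

A disjoint union of $(s,t)$-sparse hypergraphs is $(s,t)$-sparse. Hence the edges of this block cover more than $s$ vertices, and its cost exceeds $sh\ge ks/(4q)$. ■

### 4.2 Choosing the Hypergraph

**Lemma 12** *Let $k\ge2q$, $1\le s\le k$, $L=1+\ln(k/s)$ and $D=\lceil s(k/(sL))^{1/q}\rceil$. There is an $(s,t)$-sparse $D$-hypergraph with $\lfloor k/2\rfloor$ edges and $t=O(L)$.*

**Proof** Since $1\le L\le k/s$, we have $s\le D\le2s(k/(sL))^{1/q}\le2k$. Choose the edges independently and uniformly, and let

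$$t=\big\lceil\max\{6L,\ \log_2(24qk/s)\}\big\rceil.$$

For a set of $j\le s$ vertices, the expected number of edges inside it is at most

$$k(j/D)^q\le jL(j/s)^{q-1}\le j^2L/s.$$

A binomial variable with mean $\mu$ reaches a positive integer $u$ with probability at most $(3\mu/u)^u$. So the set contains $tj$ or more edges with probability at most

$$\Big(\frac j{2s}\Big)^{tj}\le\Big(\frac{2^{-t}j}{s}\Big)^j.$$

There are at most $(3qD/j)^j\le(6qk/j)^j$ such sets. The total failure probability is therefore at most $\sum_{j\ge1}4^{-j}<1$. ■

**Proof of the lower bounds in Theorems 2 and 3** When $T$ divides $m$, every block has cost at least $\max\{k+1,T\}$. This suffices if $T\ge k^2$ or $k<2q$. In the remaining case, put

$$s_0=\Big(\frac{T^q}{k\,\ell^{q-1}}\Big)^{1/(2q-1)},\qquad\text{so that}\qquad ks_0=\frac{\Phi}{\ell^{(q-1)/(2q-1)}}.$$

For any $T\le k^2$ we have $\ln(k/s_0)=\big(q(\ell-1)+(q-1)\ln\ell\big)/(2q-1)$, and hence

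$$s_0\le k,\qquad \ell/2\le1+\ln(k/s_0)\le\ell. \tag{2}$$

Let $s=\varepsilon s_0$ for a small constant $\varepsilon>0$. If $s<1$, then $ks_0=O(k)$ and there is nothing to prove. Otherwise Lemma 12 applies, with $L\le\ell(1+\ln(1/\varepsilon))$, and gives

$$(8Dst)^q=O\big(ks^{2q-1}L^{q-1}\big)=O\big(\varepsilon^{2q-1}(1+\ln(1/\varepsilon))^{q-1}\big)\,T^q .$$

This is less than $T^q$ when $\varepsilon$ is small enough in terms of $d$. Lemma 11 gives $W_d(k,T)=\Omega(ks_0)$.

It remains to obtain the term $k^{3/4}T^{1/2}$ for $d=2$. Take the complete bipartite graph with $D=\lfloor\sqrt{k/2}\rfloor$. It has between $k/8$ and $k/2$ edges and is $(s,s)$-sparse for every $s$. With $s=\frac13(T^2/k)^{1/4}$ we have $8Ds^2<T$, and Lemma 11 gives the claim. ■

## 5. The Planar Case

In the plane, Lemma 8(b) describes each node by an edge of a bipartite graph, joining its out-class to its in-class. The next lemma shows that every bipartite graph has enough small dense parts to account for the logarithm in Lemma 12.

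**Lemma 13 (Covering, see Appendix C)** *Let $s,D$ be positive integers, and let $t\le s$ be a power of two with $2^t\le D/s$. Consider a simple bipartite graph with edge set $E$ and at most $D$ vertices on each side. There is a family of at most*

$$\frac{2|E|}{st}+55\,(D/s)^{2-1/t}$$

*vertex sets, each of size at most $4s$, such that every edge lies inside one of them.*

**Proof of the upper bound in Theorem 3** For $T\ge k^2$, Theorem 2 gives $O(T)$. Assume $T<k^2$, let $s_0=(T^2/(k\ell))^{1/3}$, and put

$$s=\big\lceil\max\{s_0,(T^2/k)^{1/4}\}\big\rceil\le k,\qquad L=1+\ln(k/s),\qquad\Lambda=\min\{s,L\},$$

$$D_0=\sqrt{ks/\Lambda},\qquad \tau=\sqrt{ks^3\Lambda}=s\Lambda D_0=ks^2/D_0 .$$

Since $\Lambda\le k/s$, we have $D_0\ge s$. The function $u^3(1+\ln(k/u))$ increases on $(0,k]$, so Equation 2 gives $ks^3L\ge T^2/2$. Also $ks^4\ge T^2$. Hence $\tau\ge T/\sqrt2$. By Lemma 9, it suffices to partition $V$ into $O(1+m/\tau)$ parts of cost $O(ks)$.

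We may assume $ks<m$. Apply Lemma 6 with $n_0=ks$ and $n^*=k\Lambda D_0$, and write $D_j=n_j/k$.

*The remainder.* It has $O(m/(\Lambda D_0))$ nodes. Groups of at most $s$ nodes give $O(1+m/\tau)$ parts.

*Low layers.* To distinguish the layer sizes from the threshold $D_0$ defined above, write $\Delta=n_j/k=2^js$ for the layer under consideration. For the layers with $\Delta\le D_0$, Lemma 8(a) gives

$$O\Big(\sum_{\Delta\le D_0}\frac m{k\Delta}\Big(\frac{\Delta}s\Big)^2\Big)=O\Big(\frac{mD_0}{ks^2}\Big)=O(m/\tau)$$

parts in total. These layers include $V_0$.

*High layers.* Let $\Delta=xD_0$ with $x>1$. The layer has $O(m/(kxD_0))$ sets $X$, each with at most $k$ nodes. We claim that each can be split into

$$O\Big(\frac{k\ln(2x)}{s\Lambda}\Big) \tag{3}$$

parts of cost $O(ks)$. If $\Lambda<8\ln(2x)$, groups of at most $s$ nodes suffice.

Otherwise, form the bipartite graph of out-classes and in-classes of $X$, joining two classes when they share a node. It has at most $k$ edges. Each side has at most $D$ vertices, where we choose the integer $D$ with $3\Delta\le D=O(\Delta)$. Then

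$$\ln(D/s)\ge1+\tfrac12\ln\frac k{s\Lambda}\ge1+\tfrac12(L-1-\ln L)\ge L/4.$$

Let $t$ be the largest power of two not exceeding $\Lambda/(8\ln(2x))$. We have $t\le s$ and $(D/s)^{1/t}\ge(2x)^2>2$, so Lemma 13 applies. Since $(D/s)^2=O(x^2k/(s\Lambda))$, the number of vertex sets it provides is bounded by Equation 3.

Assign each node of $X$ to a vertex set that contains both of its classes. The nodes assigned to one set use at most $4s$ classes, so their cost is $O(ks)$ by Lemma 8(b). This proves the claim.

The layer thus yields $O\big((m/\tau)\ln(2x)/x\big)$ parts. Since $x$ doubles from one layer to the next, the sum over high layers is $O(m/\tau)$. ■

## 6. Connections to Other Approaches

### 6.1 Greedy Ordering (Subramanya and Bilmes, 2011)

Algorithm 1 of Subramanya and Bilmes starts at an arbitrary node. From the current node $v$, it selects an unselected $v'$ that maximizes the overlap $|\mathcal N(v)\cap\mathcal N(v')|$. If all overlaps are zero, it selects any unselected node.

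**Theorem 14** *For all $k\ge4$ and $T\ge1$ there are arbitrarily large planar data sets on which every run of the greedy algorithm gives a schedule of cost at least $(k-1)T$, while some ordering gives cost at most $T+4k$.*

**Proof** Let $n\ge2T$ be large and even. Place $x_1,\dots,x_n$ around a circle, with consecutive points at distance 1. Put a tiny cluster $C_i$ of $k-2$ points at radial distance $1/2$ from $x_i$, outside the circle for even $i$ and inside for odd $i$. Perturb the points to remove ties. Indices are taken modulo $n$.

As $n$ grows, the distances from $C_i$ to $x_i$, to $x_{i\pm1}$ and to the next nearest points tend to $1/2$, $\sqrt5/2$ and $\sqrt2$. The distances from $x_i$ to $C_i$, to $x_{i\pm1}$ and to the next nearest points tend to $1/2$, $1$ and $\sqrt5/2$. So for $w\in C_i$,

$$\mathcal N(w)=(C_i\setminus\{w\})\cup\{x_{i-1},x_i,x_{i+1}\},\qquad \mathcal N(x_i)=C_{i-1}\cup C_i\cup C_{i+1}\cup\{x_{i-1},x_{i+1}\}.$$

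The node $w$ has overlap $k-1$ with $x_i$ and with the other members of $C_i$, and at most $k-2$ with all other nodes. A run that starts in $C_i$ therefore stays there until it selects $x_i$.

The node $x_i$ has overlap $2k-4$ with $x_{i\pm1}$, and at most $k-1<2k-4$ with all other nodes. Once a run reaches some $x_i$, it therefore selects all $n$ circle points in succession. Some block consists of $T$ circle points, and its cost is at least $(k-1)T$.

In the ordering $x_1,C_1,x_2,C_2,\dots$, a run of $T$ nodes meets at most $T/(k-1)+2$ consecutive groups $\{x_i\}\cup C_i$. Its working set meets at most two more groups, so its cost is at most $T+4k$. ■

By Lemma 4 every ordering has cost $O(kT)$, while the optimum is $\Omega(k+T)$. The worst-case approximation ratio of the greedy algorithm is thus $\Theta(\min\{k,T\})$ for $k\ge4$ and every fixed $d\ge2$.

### 6.2 Load Balancing and Graph Reordering

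The cost $|\mathcal N[X]|$ is a monotone submodular function. The problem is therefore a size-constrained form of submodular load balancing, whose approximability was studied by Svitkina and Fleischer (2011). Our bounds concern the value of the optimum on geometric inputs.

Wei et al. (2016) reorder general graphs to maximize a sum of pairwise locality scores in a sliding window. Coleman et al. (2021) apply graph reordering to near neighbor search. Aggregate objectives can behave differently from the largest working set, as Section 7.1 illustrates.

## 7. Discussion

### 7.1 Average Working Sets

The polynomial excess over $k+T$ comes from taking the maximum over blocks.

**Theorem 15** *In fixed dimension, every data set has a schedule whose blocks have average cost $O((k+T)\log2k)$.*

**Proof** We may assume $k+T<m$. Apply Lemma 6 with $n_0=k+T$ and $n^*=\max\{n_0,k^2\}$, which gives $O(\log2k)$ layers. List their sets one after another, followed by the remainder.

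A set $X$ meets at most $|X|/T+2$ blocks. So layer 0 contributes $O(m/T+m/n_0)\cdot O(n_0)$ to the sum of the block costs, and layer $j\ge1$ contributes $O(m/n_j)\cdot(k/T+2)\cdot O(n_j)$. Both are $O(m(k+T)/T)$. The remainder has $O(m/k)$ nodes and contributes $O(m)$. Dividing by $\lceil m/T\rceil$ proves the claim. ■

### 7.2 Dimension and Spread

The dependence of the constants on $d$ cannot be removed. Every $k$-regular graph is the $k$-NN graph of the rows of its vertex-edge incidence matrix, slightly perturbed. For $k\ge2$, take such a graph with girth greater than $2T$ (Erdős and Sachs, 1963). The edges incident to any $T$ nodes form a forest with more than $(k-1)T$ edges, so every block of $T$ nodes has cost greater than $(k-1)T$.

The construction in Appendix B uses very widely separated scales. In three dimensions this is unnecessary. For a bipartite graph, put the clusters at $(i,0,1)$ and $(0,j,-1)$, and put the point of edge $ij$ at $(i,j,(j^2-i^2)/4)$. This point is equidistant from its two clusters, and its squared distance to every other cluster is larger by at least 1. This gives Lemma 10 for $d=3$ with coordinates and margins polynomial in $k$ and $D$.

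## 8. Conclusions

We determined the worst-case size of the optimal working set for Euclidean $k$-NN graphs, up to constants in the plane and up to $O(\sqrt{\log2k})$ in every higher fixed dimension. For $T=k^\beta$, it exceeds $k+T$ by a power of $k$ exactly when $1/q<\beta<2$. The greedy ordering can lose as much as an arbitrary ordering.

The logarithmic gap for $d\ge3$ remains open. We have also not analyzed the time needed to compute our orderings, or whether one ordering can meet the bounds for all $T$ at once.

## Appendix A. Proof of the Decomposition Lemma

We combine shifted dyadic grids (see Chan, 1998) with bottom-up partitioning of a tree (see Frederickson, 1985).

*Shifted grids.* Scale and translate the data so that all balls $B_v$ lie in $(0.4,0.45)^d$. For $\sigma\in\{0,1/3\}^d$, a $\sigma$-cube is a half-open cube obtained from $\sigma+[0,1)^d$ by repeatedly halving all sides. Let $a_v$ be the power of two with $6r_v<a_v\le12r_v$. Then $2a_v<1$.

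The grids $a_v\mathbb Z$ and $1/3+a_v\mathbb Z$ are at distance $a_v/3>2r_v$ from each other. In each coordinate, the projection of $B_v$ therefore misses one of them. So for some shift $\sigma(v)$, the ball $B_v$ lies in a $\sigma(v)$-cube $Q_v$ of side $a_v$. There are only $2^d$ shifts, so it suffices to fix $\sigma$ and partition the nodes with $\sigma(v)=\sigma$.

*Tokens.* Consider the tree of $\sigma$-cubes, down to a depth at which every cube contains at most one point and has side less than $\min_va_v$. Every $w\in V$, whatever its own shift, places

- one token on the leaf that contains $w$, and
- one token on each $\sigma$-cube of side $2a_w$ that meets $B_w$.

There are at most $(2^d+1)m$ tokens. By Lemma 4, each cube carries $O(k)$ of them.

Process the tree from the leaves upward. Whenever the remaining subtree of the current cube has at least $n$ tokens, detach it as a *piece*. Whatever is left at the end is one more piece. There are $O(m/n)$ pieces, and each has at most $2^dn+O(k)=O(n)$ tokens. Call the largest cube of a piece its *top*.

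*Discarded nodes.* Discard $v$ if $B_v$ meets a top that is a proper subcube of $Q_v$. If this top has side $a$, then $r_v\ge a_v/12\ge a/6$. By Lemma 4, each top accounts for $O(k)$ discarded nodes. The total is $O(km/n)$.

*The sets.* For a piece $P$, let $X_P$ consist of the undiscarded nodes $v$ with $\sigma(v)=\sigma$ and $Q_v\in P$. Let $w\in\mathcal N[X_P]$. Then one of two cases holds for some $v\in X_P$.

1. $w\in B_v$. Every cube on the path from $Q_v$ down to the leaf of $w$ meets $B_v$. Since $v$ was not discarded, none of these cubes below $Q_v$ is a top. So the leaf token of $w$ lies in $P$.

2. $v\in B_w$. Then $r_v\le2r_w$, and so $a_v\le2a_w$. The $\sigma$-cube of side $2a_w$ that contains $v$ also contains $Q_v$, and it carries a token of $w$. If this cube is not in $P$, it properly contains the top of $P$. In that event $B_w$ meets this top at $v$, and $r_w$ is at least $1/12$ of its side. By Lemma 4, only $O(k)$ nodes $w$ are of this kind.

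All but $O(k)$ members of $\mathcal N[X_P]$ thus have a token in $P$, and $X_P$ has cost $O(n)$. ■

## Appendix B. Proof of the Embedding Lemma

Put $p=q-1=\lfloor d/2\rfloor$ and work in $\mathbb R^{2p}\subseteq\mathbb R^d$. Call the $D$ vertices of the first class *in-vertices*, numbered $1,\dots,D$. Call the other $pD$ vertices *out-vertices*, numbered $1,\dots,pD$. We first place one *site* for each vertex and a point $x_f$ for each edge, so that:

(a) the $p$ out-sites of $f$ are strictly closer to $x_f$ than all other sites are;

(b) $x_f$ is strictly closer to the in-site of $f$ than any other site is.

*In-sites.* Let $e_1$ and $e_{2p}$ be the first and last coordinate vectors, and put

$$w_i=\vartheta_ie_1+\vartheta_i^2e_{2p},\qquad y_i=\vartheta_i^2e_{2p}.$$

Here $\vartheta_1=1/2$, and $\vartheta_{i+1}>0$ is chosen so small that $\|w_{i+1}\|<\|w_i\|-\vartheta_i$. The in-sites are the points $w_i$.

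For $i<j$ we have $\|w_i-w_j\|\ge\|w_i\|-\|w_j\|>\vartheta_i>\vartheta_j$. Hence

$$\|w_i-y_i\|=\vartheta_i<\min\Big\{\|w_i\|,\ \min_{j\ne i}\|w_i-w_j\|\Big\}. \tag{4}$$

For all $i$ and $j$ we also have

$$\|y_i-w_j\|^2-\|y_i\|^2=\vartheta_j^2\,(1+\vartheta_j^2-2\vartheta_i^2)>0. \tag{5}$$

So each $y_i$ is strictly closer to the origin than to any in-site.

*Edge points and out-sites.* We use the polynomial argument that shows the moment curve to be neighborly (Gale, 1963). Let $f$ have in-vertex $i$ and out-vertices $t_1,\dots,t_p$, and write

$$P_f(t)=\prod_{j=1}^p(t-t_j)^2=t^{2p}+\sum_{b=0}^{2p-1}c_bt^b .$$

For $\eta>0$, put

$$x_f=\vartheta_i^2\,(-\eta c_1,\dots,-\eta c_{2p-1},1),\qquad\gamma(t)=(t,t^2,\dots,t^{2p-1},-\eta t^{2p}).$$

Since $x_f\to y_i$ as $\eta\to0$, we can fix $\eta$ so that, for every edge, the strict inequalities in Equations 4 and 5 hold with $x_f$ in place of $y_i$.

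Place the site of out-vertex $t$ at $\delta\gamma(t)$. Then

$$\|x_f-\delta\gamma(t)\|^2=\|x_f\|^2+2\delta\eta\vartheta_i^2\big(P_f(t)-c_0\big)+\delta^2\|\gamma(t)\|^2 .$$

The polynomial $P_f$ vanishes at the out-vertices of $f$ and is at least 1 at the others. For small $\delta>0$, the out-sites of $f$ are therefore strictly closer to $x_f$ than the other out-sites. All out-sites tend to the origin as $\delta\to0$, so Equation 5 completes (a), and Equation 4 gives (b).

*Clusters.* Replace each site by $h$ points very close to it, take distant copies, and perturb all points so that the distances are distinct. The finitely many strict inequalities in (a) and (b) survive.

Let $w$ lie in an out-cluster of $f$. By (a), every point within distance $\|w-x_f\|$ of $x_f$ is an edge point of the same copy or lies in an out-cluster of $f$. There are at most $k/2+ph\le k$ such points, so $w\in B_{x_f}$.

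Let $w$ lie in the in-cluster of $f$. By (b), every point within distance $\|w-x_f\|$ of $w$ is an edge point of the same copy or lies in this cluster. There are at most $k/2+h\le k$ such points, so $x_f\in B_w$. In both cases $w$ and $x_f$ are adjacent. ■

## Appendix C. Proof of the Covering Lemma

We repeatedly remove a small dense subgraph. Chung et al. (1983) use the same strategy to save a logarithm when decomposing a graph into complete bipartite graphs. Add isolated vertices so that each side has exactly $D$ vertices.

*Finding a dense subgraph.* Let $1\le u\le t$ be an integer, and put $\beta_u=(s/D)^{1/u}\le1/2$. We claim that if the graph has at least $6u\beta_uD^2/s$ edges, then some set of at most $4s$ vertices contains at least $su/2$ edges.

Let $g=\lceil2\beta_uD/s\rceil$. Since $\beta_uD/s\ge1$, we have $g\le3\beta_uD/s$, so there are at least $2Dug$ edges. Split the edges at each right vertex into stars of exactly $ug$ edges, leaving fewer than $ug$ unused at that vertex. This gives at least $D$ edge-disjoint stars. Divide the leaves of each star into $u$ groups of size $g$.

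Let $A$ contain each left vertex independently with probability $s/D$. Call a star *good* if $A$ meets all of its groups. This has probability at least

$$\big(1-e^{-2\beta_u}\big)^u\ge\beta_u^u=s/D.$$

To control $|A|$ given that a star is good, reveal each of its groups in a fixed order until a member of $A$ appears. This reveals $u$ members of $A$, and the unrevealed choices remain independent. By Markov's inequality, the conditional probability that $|A|\le u+2s$ is at least $1/2$. Note that $u+2s\le3s$.

So for each star, with probability at least $s/(2D)$, the star is good and $|A|\le3s$. Summing over the stars, some $A$ with $|A|\le3s$ has at least $s/2$ good stars. The set $A$ together with the centers of $\lceil s/2\rceil$ good stars proves the claim.

*Removing the edges.* For $u=t,t/2,\dots,1$ in turn, apply the claim and delete the covered edges until fewer than $6u\beta_uD^2/s$ edges remain.

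The first stage uses at most $2|E|/(st)$ sets. The stage after stage $u$ removes at least $su/4$ edges per set, so it uses at most $24\beta_u(D/s)^2$ sets. Since $\beta_{u/2}=\beta_u^2\le\beta_u/2$, these later stages use at most $48\beta_t(D/s)^2$ sets in total.

After stage $u=1$, fewer than $6D$ edges remain. Taking them $s$ at a time uses at most $7D/s\le7\beta_t(D/s)^2$ more sets. Since $\beta_t(D/s)^2=(D/s)^{2-1/t}$, the lemma follows. ■

## References

M. A. Bender, B. C. Kuszmaul, S.-H. Teng, and K. Wang. Optimal cache-oblivious mesh layouts. *Theory of Computing Systems*, 48, 2011.

T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20, 1998.

F. R. K. Chung, P. Erdős, and J. Spencer. On the decomposition of graphs into complete bipartite subgraphs. In *Studies in Pure Mathematics*. Birkhäuser, 1983.

B. Coleman, S. Segarra, A. Shrivastava, and A. Smola. Graph reordering for cache-efficient near neighbor search. arXiv:2104.03221, 2021.

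P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12, 1963.

G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, 14, 1985.

D. Gale. Neighborly and cyclic polytopes. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 1963.

M. Kiwi, D. A. Spielman, and S.-H. Teng. Min-max-boundary domain decomposition. *Theoretical Computer Science*, 261, 2001.

J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2, 1992.

G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *Journal of the ACM*, 44, 1997.

A. Subramanya and J. Bilmes. Semi-supervised learning with measure propagation. *Journal of Machine Learning Research*, 12:3311–3370, 2011.

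Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40, 2011.

H. Wei, J. X. Yu, C. Lu, and X. Lin. Speedup graph processing by graph ordering. In *Proceedings of SIGMOD*, 2016.
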